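# Crossing Spanning Trees with Laminar Degree Bounds: Optimal Cost and Asymptotic Factor Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the laminar minimum crossing spanning tree problem, we seek a cheapest spanning tree of an $n$-vertex graph with at most $b(S)$ edges leaving each set $S$ of a laminar family. Two polynomial time guarantees are known at optimal cost: degrees $b+O(\log n)$, due to Bansal et al. [BKKNP13], and degrees $26b$, due to Blauth and Zenklusen [BZ26]. For every fixed $\epsilon>0$, we give a deterministic polynomial time algorithm with the following guarantees whenever the natural LP relaxation is feasible.

- The tree costs at most the LP optimum and has degrees at most $(2+\epsilon)b+C_\epsilon$, where $C_\epsilon$ is polynomial in $1/\epsilon$. Relative to this LP, no factor below 2 is possible with any additive constant.
- The same tree has degrees at most $(1+\epsilon)b+O(C_\epsilon\log n)$.

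## 1 Introduction

Degree bounds on single vertices of a spanning tree are well understood: Singh and Lau [SL07] achieve optimal cost and exceed each bound by at most one. Bounds on nested vertex sets are harder, because one edge can then appear in many constraints. Laminar families contain both singletons and chains, and they are the standard setting for studying this difficulty.

Bansal, Khandekar, Könemann, Nagarajan and Peis [BKKNP13] showed that laminar bounds can be met at optimal cost up to an additive $O(\log n)$. This says little about bounds much smaller than $\log n$. Later work obtained constant factor violations, with factors above 20. In this paper we show that, up to an additive constant, the natural LP can be rounded at no loss in cost with any factor above 2. This threshold is tight.

## 2 Our results, techniques and previous work

### 2.1 Laminar Minimum Crossing Spanning Tree

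An instance of *laminar MCST* consists of a connected graph $G=(V,E)$ on $n$ vertices, rational edge costs $c$, a laminar family $\mathcal L$ on $V$, and rational upper bounds $b(S)$ for $S\in\mathcal L$. Let $\delta(S)$ and $E(S)$ be the sets of edges with exactly one end and with both ends in $S$. With $Q$ denoting the spanning tree polytope, the natural relaxation is

$$\min\{c\cdot x:\ x\in Q,\ \ x(\delta(S))\le b(S)\ \ \forall S\in\mathcal L\}.\tag{1}$$

The main theorem of [BKKNP13] gives cost at most the value of (1) and degrees $b(S)+O(\log n)$. Dependent randomized rounding gives degrees $(1+\epsilon)b(S)+O(\epsilon^{-1}\log n)$ [CVZ10].

For chains, Olver and Zenklusen [OZ18] obtained degrees $9b(S)$ without costs. They also proved that an additive violation of order $\log n/\log\log n$ is NP-hard to avoid. Linhares and Swamy [LS18] added costs at a constant factor loss. Nägele and Zenklusen [NZ19] obtained factor $1+\epsilon$ for families of constant width, in quasi-polynomial time and relative to the integral optimum.

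For general laminar families, Klein and Olver [KO23] obtained degrees $22b(S)$ while losing a factor below 5 in cost. A recent preprint [Ope26] handles all cuts at once, with constant factor losses in degree and cost. The closest work to ours is that of Blauth and Zenklusen [BZ26], who obtain degrees $26b(S)$ with no loss in cost. We prove the following in Section 3.

**Theorem 1** *For every fixed $\epsilon\in(0,1]$ there are a constant $C_\epsilon=(2/\epsilon)^{O(1)}$ and a deterministic polynomial time algorithm that, whenever (1) is feasible, finds a spanning tree $T$ of cost at most the value of (1) with*

$$|T\cap\delta(S)|\le(1+\epsilon)\,b(S)+\min\{b(S),\,C_\epsilon\log n\}+C_\epsilon\qquad\forall S\in\mathcal L.$$

*In particular, $|T\cap\delta(S)|\le(2+\epsilon)b(S)+C_\epsilon$.*

This improves on [BKKNP13] for sets with $b(S)=o(\log n)$, and on [KO23, BZ26] for sets whose bound exceeds a constant. It does not subsume those results. The constant $C_\epsilon$ is large, and the purely additive guarantee of [BKKNP13] remains better when $b(S)$ is much larger than $\log n$.

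The factor 2 is the limit of (1). An example with gap 2 for chains appears in [NZ19]. For completeness, Appendix A gives a simple example with arbitrarily large bounds, which shows that an additive constant does not help.

### 2.2 Techniques

The algorithm reduces a laminar family to a collection of independent chains, losing only a factor $1+\epsilon$ and an additive constant. The factor 2 is lost once, on the chains.

We first perturb the LP solution slightly, so that its face becomes a product of pieces, called *jobs*, each concentrated around one node of $\mathcal L$. This is a two-sided variant of the alignment of [KO23] and the weak alignment of [BZ26].

The main new ingredient is a decomposition of the tree $\mathcal L$ into paths, guided by the jobs. Every job has one home path. We show that its contribution to all other paths can be controlled by a sparse system of constraints. Iterative relaxation then rounds everything except some jobs of constant size, which essentially affect only their home paths.

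Several tools come from earlier work.

- Costs are handled by the Lagrangian reduction of [BZ26], which builds on [LS18].
- Lemma 3 is the Beck–Fiala argument [BF81] in the matroid form of [BKN09, KLS12].
- Dyadic decomposition is standard in discrepancy theory, as is rounding one scale at a time [LSV86].
- Lemma 9 uses the rainbow removal of [OZ18].
- The top-down order in Lemma 10 follows contention resolution for paths in trees [CVZ14].
- Lemma 11 is due to [KPP14].

## 3 Rounding with laminar degree bounds

Assume that $n\ge2$ and that $G$ has no loops. Add $V$ and all singletons to $\mathcal L$, without bounds, and discard $\emptyset$. We view $\mathcal L$ as a rooted tree whose leaves are the vertices. Its members are *nodes*, and nodes other than $V$ are *cuts*. A subtree *crosses* a cut $S$ if it contains both $S$ and its parent. Write $\bar S=V\setminus S$. For $x\in Q$, write $\beta_S=x(\delta(S))$, so that $\beta_S\ge1$. Constants hidden in $O(\cdot)$ are absolute.

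We use the following standard facts [Sch03, Fuj05]. The minimal face $Q_x$ of $Q$ containing $x$ is the base polytope of a matroid $M_x$, whose rank function $r_x$ is computable in polynomial time. We call the connected components of $M_x$ the *blocks* of $x$.

- The affine hull of $Q_x$ is obtained by fixing the sum over each block.
- An edge is fractional exactly when its block has at least two edges.
- If $z\in Q_x$, the blocks of $z$ refine those of $x$. A set $Z$ with $z(Z)=r_x(Z)$ is *tight*. Tight sets are unions of blocks of $z$, and are closed under union and intersection.

For a union of blocks $J$ and a cut $S$, define the *slack*

$$s_x(J,S)=\sum_{U\in\{S,\bar S\}}\big(r_x(J\cap E(U))-x(J\cap E(U))\big).$$

Both terms are nonnegative, and the slack is additive over blocks. Since $r_x(E(U))\le|U|-1$ and $x(E)=n-1$,

$$s_x(E,S)\le\beta_S-1.\tag{2}$$

We will prove the following rounding theorem, in which costs are replaced by prizes.

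**Theorem 2** *For fixed $\epsilon\in(0,1]$, given rational $x\in Q$ and $p\in\mathbb Q^E_{\ge0}$, one can find in deterministic polynomial time a base $T$ of $M_x$ with $p(T)\ge(1-\epsilon)\,p\cdot x$ and*

$$|T\cap\delta(S)|\le(1+\epsilon)\beta_S+\min\{\beta_S,C_\epsilon\log n\}+C_\epsilon$$

*for every cut $S$, where $C_\epsilon=(2/\epsilon)^{O(1)}$.*

**Proof of Theorem 1:** We follow [BZ26]. Let $x^*$ be optimal for (1), and put $\epsilon'=\epsilon/8$. Solve (1) with bounds $b(S)/(1-\epsilon')$, obtaining an optimum $x$ and dual multipliers $y_S\ge0$ for the bounds. Put $p_e=\sum_{S:e\in\delta(S)}y_S$. By duality, $x$ minimizes $c+p$ over $Q$, and

$$(1-\epsilon')\,p\cdot x=\sum_Sy_S\,b(S)\ge p\cdot x^*.$$

Apply Theorem 2 with $\epsilon'$. Since $c+p$ is constant on $Q_x$, we have $c(T)+p(T)\le c\cdot x^*+p\cdot x^*$. As $p(T)\ge p\cdot x^*$, this gives $c(T)\le c\cdot x^*$. The degree guarantee follows from $\beta_S\le(1+2\epsilon')b(S)$. ∎

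From now on $p$ is fixed. By rescaling, we may assume that $\epsilon$ is rational and below a small absolute constant, and it suffices to lose factors $1\pm O(\epsilon)$. The algorithm for Theorem 2 has four steps, each of which stays in the minimal face of the current point.

1. **Sparsify.** Make every positive coordinate $\Omega(\epsilon^8)$.
2. **Split.** Partition the fractional edges into jobs of constant size.
3. **Reduce to chains.** Round all jobs except certain residual ones.
4. **Round the chains.** Round the residual jobs, one path of $\mathcal L$ at a time.

Sections 3.1 and 3.2 develop the tools used in the first three steps. In them, $x$ is an arbitrary point of $Q$.

### 3.1 Splitting the face into jobs

**Definition 1.** A *layout* consists of a set $F\subseteq E$ partitioned into *jobs*, an *anchor* node for each job, and for each $e\in F$ a subtree $Y_e$ containing both ends of $e$ and the anchor of its job. The *hull* of a job is the union of its subtrees $Y_e$, and its *top* is the highest node of its hull. We write $h_S$ for the number of edges $e\in F$ such that $Y_e$ crosses $S$.

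At most $h_S$ hulls cross $S$. We want a layout in which the jobs are unions of blocks and the numbers $h_S$ are small.

**Lemma 1** *Let $z\in Q_x$ with $z\le2x$, let $z(Z)=r_x(Z)$, and let $U\in\{S,\bar S\}$ for a cut $S$. Then*

$$(x-z)(Z\cap E(U))\le3\beta_S\quad\text{and}\quad(z-x)(E(U)\setminus Z)\le4\beta_S.$$

**Proof:** Write $r=r_x$, $A=E(U)$ and $A'=E(\bar U)$. By submodularity, $r(X)+r(X')-r(X\cup X')$ is nondecreasing in $X\subseteq A$ and $X'\subseteq A'$. At $(A,A')$ it is at most $s_x(E,S)\le\beta_S$. Hence

$$x(Z\cap A)+z(Z\cap A')\le r(Z\cap A)+r(Z\cap A')\le r(Z)+\beta_S=z(Z)+\beta_S.$$

As $z(\delta(S))\le2\beta_S$, this gives the first inequality. Adding $(z-x)(A)\le r(A)-x(A)\le\beta_S$ gives the second. ∎

**Lemma 2** *For $0<\alpha\le1/4$, one can find $z\in Q_x$ with $(1-\alpha)^2x\le z\le(1+\alpha)^2x$, and a layout on the support of $z$ whose jobs are unions of blocks of $z$, such that for every cut $S$,*

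$$z(\{e:Y_e\text{ crosses }S\})=O(\beta_S/\alpha).$$

**Proof:** We use the following operation twice. Let $\emptyset=A_0\subseteq\dots\subseteq A_k=J$, where $J$ is a union of blocks of $x$. To *tilt* $x$ along this chain, maximize $\sum_iy(A_i)$ over all $y\in Q_x$ that agree with $x$ outside $J$ and satisfy $|y-x|\le\alpha x$.

Put $Z_0=\emptyset$ and $Z_k=J$. For $0<i<k$, let $Z_i$ be the smallest tight set containing all $e\in A_i$ with $y_e<(1+\alpha)x_e$. These tight sets are nested, and

$$y=(1+\alpha)x\ \text{ on }A_i\setminus Z_i,\qquad y=(1-\alpha)x\ \text{ on }Z_i\setminus A_i.\tag{3}$$

The first equality holds by definition. For the second, any $f\in Z_i\setminus A_i$ lies in the smallest tight set containing some $e\in A_i$ with $y_e<(1+\alpha)x_e$. If $y_f>(1-\alpha)x_f$, moving a little weight from $f$ to $e$ would be feasible and would improve the objective.

*First tilt.* List the nodes in postorder. Let $A_i$ be the union of $E(U)$ over the first $i$ nodes $U$, and tilt $x$ to $y$. Call $Z_i\setminus Z_{i-1}$ a *group*, and give it the $i$-th node as its provisional anchor.

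The nodes contained in a cut $S$ occupy consecutive positions $i+1,\dots,j$, and $E(S)=A_j\setminus A_i$. An edge of $E(S)$ whose provisional anchor is not contained in $S$ lies in $Z_i\cap E(S)$ or in $E(S)\setminus Z_j$. By (3) and Lemma 1, these edges have $x$-weight at most $7\beta_S/\alpha$.

*Second tilt.* For each group $J$, let $a_1\subset\dots\subset a_k=V$ be its provisional anchor and the ancestors of that node. Tilt $y$ along $A_i=J\cap E(a_i)$. Since $Q_y$ is a product over the groups, these tilts combine into one point $z\in Q_y$. The jobs are the resulting sets $Z_i\setminus Z_{i-1}$, with anchor $a_i$ and with edges of value zero removed. Take each $Y_e$ minimal.

Fix $S$, and let $Z$ be the union of the sets $Z_i$ with $a_i=S$, over all groups that have such an index. An edge of the support has its anchor contained in $S$ exactly when it is in $Z$. Let $Z'$ be $Z$ together with all other groups. Both sets are tight in $M_y$.

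If $Y_e$ crosses $S$, then $e$ lies in one of

$$\delta(S),\qquad Z\cap E(\bar S),\qquad E(S)\setminus Z',\qquad E(S)\cap(Z'\setminus Z).$$

By (3) and Lemma 1, applied to $y$ and $z$, the middle two sets have $y$-weight at most $7y(\delta(S))/\alpha$ in total. The last set was bounded in the first tilt. Since $x$, $y$ and $z$ agree coordinatewise up to constant factors, the lemma follows. ∎

### 3.2 Iterative relaxation for a layout

A *row* is an edge set $R$ with a *threshold* $\lambda_R>0$.

**Lemma 3** *Let $\theta\le1$, and let $W$ be a set of edges with $0<x_e<\theta$. Suppose we are given rows with $\sum_{R\ni e}1/\lambda_R\le1/2$ for all $e\in W$. One can find $z\in Q_x$ such that:*

1. *$z=x$ outside $W$, $0\le z\le\theta$ on $W$, and $p\cdot z\ge p\cdot x$;*
2. *each block of $z$ has at most one edge $e\in W$ with $0<z_e<\theta$;*
3. *$|z(R)-x(R)|\le\theta\lambda_R$ for every row $R$.*

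**Proof:** Start with $z=x$. Call $e\in W$ *active* if $0<z_e<\theta$ and its block contains another such edge of $W$. In each iteration, first drop every row $R$ with at most $\lambda_R$ active edges. Then consider the polytope of points in $Q_z$ that agree with $z$ on inactive edges, lie in $[0,\theta]$ on $W$, and keep the sums over the remaining rows. Move to a vertex of this polytope that maximizes $p$.

Suppose there are $N>0$ active edges. At most $N/2$ blocks contain active edges. Summing the hypothesis over active edges shows that fewer than $N/2$ rows remain. So some nonzero vector supported on the active edges has sum zero on every block and every remaining row. The new vertex must therefore lie in a smaller face of $Q$, or put an active edge at $0$ or $\theta$.

Thus no edge is active after $O(|E|)$ iterations. The active set only shrinks, so a row changes by at most $\theta\lambda_R$ after it is dropped. ∎

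**The path decomposition.** Fix a layout. The *reach* of a node $U$ is the least depth of the top of a job that has an edge with an end in $U$. It is $\infty$ if there is no such job. Every non-leaf node selects one child of least reach. This partitions the nodes into downward paths, which we simply call *paths*.

The *home path* of a job, and of its edges, is the path containing its top. For a vertex $v$ in the highest node of a path $P$, let $\pi_P(v)$ be the lowest node of $P$ containing $v$.

**Definition 2.** A node of $P$ is *pinned* if it equals $\pi_P(v)$, where $v$ is an end of an edge whose job has its top strictly above $P$. For a cut $S\in P$, let $N_S$ be the set of edges $e\in F\cap\delta(S)$ such that $Y_e$ contains a pinned node of $P$. An edge $e$ is *pinned* if $Y_e$ contains a pinned node of its home path.

We observe that

$$N_S\text{ contains every }e\in F\cap\delta(S)\text{ whose home path does not contain }S.\tag{4}$$

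Indeed, the job of such an edge has its top strictly above the path $P$ of $S$. If $v$ is the end of $e$ in $S$, then $\pi_P(v)$ is pinned and lies in $Y_e$.

**Lemma 4** *One can find rows with $\sum_{R\ni e}1/\lambda_R\le1/4$ for all $e$, such that every $N_S$ is a disjoint union of rows of total threshold $O(\log^6(h_S+2))$.*

**Proof:** Fix $j\ge1$, put $H=2^j$, and call a cut *low* if $h_S\le H$. We construct rows for the low cuts.

*Two counting facts.* Let $S_1\supset\dots\supset S_k$ be low cuts. Deleting the links from these cuts to their parents splits the tree into $k+1$ *gaps*. Each gap is incident to at most two deleted links. Therefore:

**(A)** At most $2H$ subtrees $Y_e$ meet a given gap and cross some $S_i$.

Call a gap *live* if it contains an end of an edge whose job has a hull crossing $S_1$. There are at most $H$ such jobs. By (A), each has at most $2H$ edges with an end outside the gap of its anchor. So each makes at most $4H+1$ gaps live, and:

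**(B)** At most $5H^2$ gaps are live.

*Each path has few distinct sets $N_S$.* Take $S_1,\dots,S_k$ to be the low cuts of a path $P$. A pinned node $\pi_P(v)$ lies in the same gap as $v$, so this gap is either the topmost gap or live. By (A) and (B), the sets $N_{S_i}$ together contain at most $2H(5H^2+1)\le12H^3$ edges. Each edge belongs to $N_{S_i}$ for an interval of indices $i$.

*Mark* $S_1$ and every $S_i$ with $N_{S_i}\ne N_{S_{i-1}}$. Then each path has at most $25H^3$ marked cuts, and it suffices to treat these.

*Each edge meets few marked cuts.* For an edge $e$ with an end $v$, let the *leg* $(e,v)$ be the set of cuts $S\ni v$ with $e\in N_S$. By Definition 2 and (4), a leg containing $S$ contains all cuts between $v$ and $S$.

Suppose the leg contains low cuts $S_1\supset\dots\supset S_k$ on distinct paths. For each $i<k$, some node $U$ with $S_i\supseteq U\supsetneq S_{i+1}$ selected a child $U'$ not containing $v$. The reach of $U'$ is at most that of the child containing $v$, and so is less than the depth of $S_1$. Hence $U'$ contains an end of an edge whose job has a hull crossing $S_1$. The gap between $S_i$ and $S_{i+1}$ is therefore live.

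By (B), $k\le5H^2+1$. So a leg contains at most $\Delta=150H^5$ marked cuts.

*The rows.* The *level* of a marked cut is the number of marked cuts containing it. The level of a leg is the level of its highest marked cut; legs without marked cuts are ignored. If $S$ is marked and has level $\ell$, then the edges of $N_S$ correspond bijectively to the legs $(e,v)$ with $v\in S$ and level in $(\ell-\Delta,\ell]$.

Take a dyadic interval $I$ of at most $\Delta$ positive integers, and a marked cut $S'$ of level $\max I$. List the legs $(e,v)$ with $v\in S'$ and level in $I$, in depth-first order of $v$. These legs all contain $S'$, so they belong to distinct edges and number at most $H$. The edges of each dyadic segment of the list form a row. Every edge is in $O(j)$ lists, and thus in $O(j^2)$ rows.

To express $N_S$, split the positive integers in $(\ell-\Delta,\ell]$ into $O(j)$ dyadic intervals $I$. For each, take the marked cut $S'\supseteq S$ of level $\max I$. The legs with $v\in S$ are consecutive in the list of $(I,S')$, so they split into $O(j)$ dyadic segments. Thus $N_S$ is a disjoint union of $O(j^2)$ rows.

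Give these rows threshold $Kj^4$ for a large absolute constant $K$, and do this for all $j\le\lceil\log_2(|F|+2)\rceil$. Then

$$\sum_{R\ni e}1/\lambda_R\le\sum_j\frac{O(j^2)}{Kj^4}\le\frac14.$$

For a given cut $S$, use the rows with $j=\lceil\log_2(h_S+2)\rceil$. ∎

It remains to control unpinned edges on their home paths.

**Definition 3.** A *bundle* is a set $B\subseteq F$ of edges with the same home path $P$ whose subtrees $Y_e$ have a common node. Let $h_S(B)$ be the number of $e\in B$ such that $Y_e$ crosses $S$. Order $B$ in two ways, from bottom to top: by the lowest node of $P$ containing at least one end, and by the lowest node of $P$ containing both ends. Given an integer $L\ge1$, an edge is *extreme* in $B$ if it is among the first $L^2$ or the last $L^2$ edges in either order.

A bundle has at most $4L^2$ extreme edges. For a cut $S\in P$, let $I_1$ and $I_2$ be the edges of $B$ with at least one end and with both ends in $S$. These are prefixes of the two orders, and $B\cap\delta(S)=I_1\setminus I_2$. According to whether the common node lies outside or inside the subtree rooted at $S$,

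$$|I_1|,|I_2|\le h_S(B)\qquad\text{or}\qquad|B\setminus I_1|,|B\setminus I_2|\le h_S(B).\tag{5}$$

In particular, for $S\in P$,

$$\text{if }\delta(S)\text{ contains a non-extreme edge of }B,\text{ then }L\le h_S(B)/L.\tag{6}$$

**Lemma 5** *Let $\theta\le1$, and let $W\subseteq F$ be a set of edges with $0<x_e<\theta$. Suppose that each unpinned edge of $W$ lying in $\delta(S)$ for some $S$ on its home path is assigned to one bundle containing it. For any integer $L\ge1$, one can find $z\in Q_x$ satisfying items 1 and 2 of Lemma 3 such that for every cut $S$,*

$$|(z-x)(\delta(S))|\le O(\theta)\Big(\frac{h_S}{L}+L+\sum_B\Big(\frac{h_S(B)}{L}+L\Big)\Big).$$

*The sum is over the bundles whose home path contains $S$ and to which some edge of $\delta(S)$ is assigned.*

**Proof:** Let $W_B$ be the set of edges assigned to $B$. Cut each of the two orders of $B$ into runs of $L$ consecutive edges, the last possibly shorter. The intersection of each run with $W_B$ is a row of threshold 8. Apply Lemma 3 to these rows and those of Lemma 4.

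By (4), $W\cap\delta(S)$ is the disjoint union of $W\cap N_S$ and the sets $W_B\cap\delta(S)$, for the bundles in the sum. The weight of $N_S$ changes by $O(\theta\log^6(h_S+2))$, and

$$\log^6(h_S+2)=O(1+\sqrt{h_S})=O(h_S/L+L).$$

By (5), $B\cap\delta(S)$ is the difference of two nested sets, each a prefix or suffix with at most $h_S(B)$ edges. Each consists of at most $h_S(B)/L+1$ runs and fewer than $L$ further edges. So the weight of $W_B\cap\delta(S)$ changes by $O(\theta)(h_S(B)/L+L)$. ∎

**Lemma 6** *Suppose that all positive coordinates of $x$ are at least $\mu$. Given $0<\alpha\le1/4$, $0<\theta\le1$ and an integer $L\ge1$, one can find $z\in Q_x$, and a layout on the support of $x$ whose jobs are unions of blocks of $z$, such that:*

1. *$h_S=O(\beta_S/(\alpha\mu))$ for every cut $S$;*
2. *$p\cdot z\ge(1-2\alpha)\,p\cdot x$, and $z(\delta(S))\le(1+3\alpha)\beta_S+O(\theta)(h_S/L+L)$ for every cut $S$;*
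3. *apart from at most $4L^2$ extreme edges per job, each block of $z$ has at most one edge with $0<z_e<\theta$.*

**Proof:** Apply Lemma 2. Its output has positive coordinates at least $\mu/2$, which gives item 1. Each job is a bundle, with the anchor as common node. Apply Lemma 5 to this output, where $W$ consists of the non-extreme edges of value below $\theta$ and edges are assigned to their own jobs. By (6) and the disjointness of jobs, the sum over bundles is at most $2h_S/L$. ∎

### 3.3 Reduction to chains

We now carry out Steps 1–3.

**Lemma 7 (Step 1)** *One can find $z\in Q_x$ whose positive coordinates are at least $\epsilon^8/4$, with $p\cdot z\ge(1-O(\epsilon))\,p\cdot x$ and $z(\delta(S))\le(1+O(\epsilon))\beta_S$ for all cuts $S$.*

**Proof:** If all positive coordinates are at least $\epsilon^8$, there is nothing to do. Otherwise, let $\theta$ increase through the powers of two, from just below the least positive coordinate up to $\epsilon^8$. At the start of round $\theta$, all positive coordinates will be at least $\theta/4$.

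Apply Lemma 6 with $\mu=\theta/4$, $\alpha=1/\lceil\theta^{-1/8}\rceil$ and $L=\alpha^{-2}$, obtaining $z$. The prize falls by a factor at most $1-2\alpha$, and each cut weight grows by a factor at most $1+O(\alpha)$. Each block of $z$ has at most $4L^2+1$ edges with values in $(0,\theta)$.

Round these edges to $\{0,\theta\}$ by applying Lemma 11 of Appendix B to their values divided by $\theta$. This ignores the matroid. The result $y$ has $p\cdot y\ge p\cdot z$ and $y(\delta(S))\le z(\delta(S))+3\theta$. On each block, it differs from $z$ in $\ell_1$ norm by at most $\gamma=(4L^2+1)\theta=O(\alpha^4)$.

We claim that $Q_z$ contains a point $z'$ with

$$y/(1+\gamma)\le z'\le y/(1-\gamma).$$

The base polytope of a matroid on $J$ with rank function $r$ meets a nonempty box $[l,u]$ if and only if $l(A)\le r(A)$ and $u(A)\ge r(J)-r(J\setminus A)$ for all $A\subseteq J$ [Fuj05]. We check this on each block $J$, with $r=r_z$.

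- If $r(A)=0$, then $y(A)=0$. Otherwise $y(A)\le r(A)+\gamma\le(1+\gamma)r(A)$.
- If $k=r(J)-r(J\setminus A)\ge1$, then $y(A)\ge k-\gamma\ge(1-\gamma)k$.

This proves the claim. The positive coordinates of $z'$ are at least $\theta/2$, so $z'$ can start the next round.

Since cut weights are at least 1, the relative loss in round $\theta$ is $O(\theta^{1/8})$. These losses sum to $O(\epsilon)$. ∎

For the rest of the section, $x$ and $\beta_S$ refer to the input of Theorem 2.

**Step 2.** Apply Lemma 6 to the output of Step 1, with $\mu=\epsilon^8/4$, $\alpha=\epsilon$, $\theta=1$ and $L=L_0=\lceil\epsilon^{-10}\rceil$. Cut weights grow by $O(\epsilon\beta_S+L_0)$. A block with fractional edges has at least two of them, and at most one is non-extreme. So each job has at most $q=8L_0^2$ fractional edges. Moreover, at most $g\beta_S$ hulls cross $S$, for an integer $g=O(\epsilon^{-9})$.

We now form a new layout. Keep only the fractional edges of each job, and discard empty jobs. For every edge $e$ of a job, let $Y_e$ be the smallest subtree containing all ends of all edges of that job. Take any of its nodes as the anchor. Hulls only shrink, so at most $g\beta_S$ of them cross $S$, and $h_S\le qg\beta_S$. Paths and pinned nodes below refer to this layout. Put $L=\lceil q^2g/\epsilon\rceil$.

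**Lemma 8 (Step 3)** *One can make all jobs integral except for a set of unchanged* residual *jobs, without decreasing the prize and while increasing each cut weight by $O(\epsilon\beta_S+L)$. Among the residual jobs whose hulls cross a given cut $S$:*

1. *at most $4L^2$ have a home path not containing $S$;*
2. *those whose home path contains $S$ have at most $2L^2\log n$ edges in total.*

**Proof:** For a node $U$ on a path $P$, let $B_U$ be the union of all jobs with home path $P$ that have an edge with an end $v$ satisfying $\pi_P(v)=U$. This is a bundle with common node $U$. Each edge lies in at most $2q$ such bundles. A job is residual if none of the following holds.

- (a) Its edges are pinned.
- (b) It is contained in some $B_U$ and has no extreme edge of $B_U$.
- (c) Every cut $S$ on its home path that its hull crosses has $h_S>L^2\log n$.

We apply Lemma 5 with $\theta=1$, where $W$ is the union of the non-residual jobs. Classify each such job by the first condition it satisfies. Jobs of type (a) need no assignment. For a job of type (b), assign its edges to the bundle $B_U$ in question. By (6), these bundles contribute at most $4qh_S/L$ to the sum in Lemma 5.

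For type (c), build a balanced binary search tree on the cuts of each path $P$. For an edge $e$ with home path $P$, the cuts $S\in P$ with $e\in\delta(S)$ form an interval. If it is nonempty, label $e$ with the cut of this interval that is highest in the search tree. Edges with the same label form a bundle, to which we assign them.

These bundles are disjoint. A cut $S\in P$ involves only the $O(\log n)$ bundles labelled by $S$ or by its ancestors in the search tree. If it involves any, then $h_S>L^2\log n$. So their contribution is $O(h_S/L)$.

The total error is $O(qh_S/L+L)=O(\epsilon\beta_S+L)$. Each block inside $W$ ends with at most one fractional edge, and hence with none.

For item 1, let $J$ be a residual job whose hull crosses $S$ and whose home path $P$ does not contain $S$. Then $J$ has an edge with an end in $S$. All vertices of $S$ have the same image $U$ under $\pi_P$, so $J\subseteq B_U$.

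The home paths of all such jobs pass through ancestors of $S$. If one of them were higher than $P$, then $U$ would be pinned and $J$ would satisfy (a). So all such jobs have the same $P$ and $U$. Since (b) fails, each contains one of the at most $4L^2$ extreme edges of $B_U$.

For item 2, let $P$ be the path of $S$. Since (c) fails, each hull in question crosses a cut $S'\in P$ with $h_{S'}\le L^2\log n$. It therefore crosses the nearest such cut at or above $S$, or the nearest one at or below $S$. Every $Y_e$ equals the hull of its job, so the bound follows. ∎

Let $z$ be the point after Step 3. We have

$$p\cdot z\ge(1-O(\epsilon))\,p\cdot x,\qquad z(\delta(S))\le(1+O(\epsilon))\beta_S+\epsilon^{-O(1)}.\tag{7}$$

### 3.4 Rounding along a chain

For a residual job $J$, a *base of $J$* means a base of $M_z$ restricted to $J$. We first show that one such base is good for all cuts of the home path, if prizes are ignored.

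**Lemma 9** *Let $M$ be a matroid on $J\subseteq E$ with rank function $r$, let $y$ be in its base polytope, and let $\mathcal C$ be a chain of vertex sets. For $S\in\mathcal C$, put $A=J\cap E(S)$, $A'=J\cap E(\bar S)$, $D=J\cap\delta(S)$, and*

$$\Phi_S(M,y)=2y(D)+r(A)+r(A')-r(J).$$

*Then $M$ has a base $T$ with $|T\cap\delta(S)|\le\Phi_S(M,y)$ for all $S\in\mathcal C$.*

**Proof:** We use induction on $|J|$. If $|J|\le1$, then $y$ is integral and $\Phi_S\ge y(D)$.

Suppose $y(Z)=r(Z)$ for some nonempty proper subset $Z$. Apply induction to $M|Z$ and $M/Z$, and take the union of the two bases. For every $X\subseteq J$ we have $r(X\cap Z)+r(X\cup Z)-r(Z)\le r(X)$. So the two values of $\Phi_S$ sum to at most $\Phi_S(M,y)$, as required. We may thus assume that no such $Z$ exists. In particular, $0<y_e<1$ for all $e$.

Let $l(e)$ be the number of sets in $\mathcal C$ containing no end of $e$, and let $u(e)$ be the number not containing both ends. Suppose that $l(f)\le l(e)$ and $u(e)\le u(f)$ for distinct edges $e,f$. Moving weight from $f$ to $e$ increases no $\Phi_S$. Do so until a nonempty proper set becomes tight, and use the previous case.

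Otherwise, the edges can be ordered so that both $l$ and $u$ increase. For every $S$, the set $A$ is then a prefix and $A'$ is a suffix. Let $e$ be the first edge, and write $y$ as a convex combination of bases.

**Case 1:** $y_e\ge1/2$. To each base not containing $e$, add $e$ and remove the earliest other edge of the resulting circuit. Omitting the coordinate $e$ gives a point $y'\le y$ in the base polytope of $M/e$. We apply induction to it and add $e$ to the resulting base.

If $e\in A$ or $e\in A'$, contraction lowers both $r(J)$ and the rank of that set by one. So $\Phi_S$ does not increase. If $e\in D$, then $A=\emptyset$, and we need $\Phi_S$ to drop by at least one.

- If $A'$ spans $e$, then $r(A')$ and $r(J)$ both drop by one, and $y'(D-e)\le y(D)-1/2$.
- Otherwise, each of the circuits contains an edge of $D-e$, so each removed edge is in $D$. Then $y'(D-e)=y(D)-1$, while $r(J)$ drops by one and $r(A')$ does not increase.

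In both situations $\Phi_S$ drops by at least one.

**Case 2:** $y_e<1/2$. In each base containing $e$, replace $e$ by the earliest other edge that restores a base. Such an edge exists because $y_e<1$. This gives a point $y'$ in the base polytope of $M\setminus e$, which has the same rank as $M$. The other edges gain total weight $y_e$. To apply induction, we check that $\Phi_S$ does not increase.

- If $e\in D$, then $y'(D-e)\le y(D)$.
- If $e\in A'$, then $D=\emptyset$.
- If $e\in A$ and $A-e$ spans $e$, then some replacement, and hence the earliest one, lies in $A$. So $y'(D)=y(D)$.
- If $e\in A$ and $A-e$ does not span $e$, then $r(A)$ drops by one, while $2y(D)$ grows by less than one. ∎

For a chosen base $T_J$ of a residual job $J$, define

$$d_J(S)=|T_J\cap\delta(S)|-z(J\cap\delta(S)).$$

Then $|d_J(S)|\le|J|\le q$, and $d_J(S)=0$ unless the hull of $J$ crosses $S$. For the restrictions of $M_z$ and $z$ to $J$, we have $\Phi_S=z(J\cap\delta(S))+s_z(J,S)$. So Lemma 9 gives a *safe* base, with

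$$d_J(S)\le s_z(J,S)\quad\text{for all cuts }S\text{ on the home path of }J.\tag{8}$$

A safe base may collect no prize. The next lemma uses it only for jobs at which too much error has already accumulated.

**Lemma 10 (Step 4)** *For each path $P$, one can choose bases of the residual jobs with home path $P$ that retain at least a $1-\epsilon$ fraction of the total prize of these jobs under $z$. Moreover, summing over these jobs,*

$$\sum_Jd_J(S)\le s_z(E,S)+2\epsilon\beta_S+\epsilon^{-O(1)}\qquad\text{for all cuts }S\in P.$$

**Proof:** Process the jobs by their tops, from highest to lowest. Each job is either *accepted* or given its safe base. Let $m_S\le g\beta_S$ be the number of these jobs whose hulls cross $S$. Put $\eta=\epsilon/(gq^2)$, and maintain

$$\Gamma_S=\prod_{J\text{ accepted so far}}\big(1+\eta\,d_J(S)\big).$$

Every factor lies in $[1/2,3/2]$.

Fix a job $J$ and an integer $0\le j\le\lceil\log_2|E|\rceil$. Consider the cuts $S\in P$ with $m_S\le2^j$ that the hull of $J$ crosses. If the hull of an earlier job crosses one of them, it also crosses the highest one. So at most $q2^j$ edges of earlier jobs lie in any of these sets $\delta(S)$, and each edge does so for an interval of $P$.

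Call two of these cuts equivalent if their sets $\delta(S)$ contain the same edges of earlier jobs. There are at most $2q2^j+1\le3q2^j$ classes. Equivalent cuts have equal values $\Gamma_S$ until $J$ is processed. Choose a set $\mathcal N_{J,j}$ of representatives, and define

$$\rho_J=\frac1{6q}\sum_j4^{-j}\sum_{S\in\mathcal N_{J,j}}\Gamma_S.$$

Initially $\rho_J\le1$. With $p_J=\sum_{e\in J}p_ez_e$, consider the potential

$$\Psi=\sum_{J\text{ processed}}p(T_J)+\sum_{J\text{ unprocessed}}p_J\,(1-\epsilon\rho_J).$$

Initially $\Psi\ge(1-\epsilon)\sum_Jp_J$. We process the next job $J$ as follows.

- If $\rho_J>1/\epsilon$, use the safe base. The term of $J$ was nonpositive and no $\Gamma_S$ changes, so $\Psi$ does not decrease.
- Otherwise accept $J$, and choose the base that maximizes the new value of $\Psi$. A random base with marginals $z$ has expected prize $p_J$ and preserves every $\Gamma_S$ in expectation. So again $\Psi$ does not decrease.

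At the end, $\Psi$ equals the prize collected. This proves the first assertion.

Now fix $S\in P$. By (8), safe bases contribute at most $s_z(E,S)$ to the sum. If no accepted job has a hull crossing $S$, we are done. Otherwise let $J$ be the last such job. It had $\rho_J\le1/\epsilon$. Taking $j=\lceil\log_2m_S\rceil$ shows that $\Gamma_S\le24qm_S^2/\epsilon$ just before $J$ was processed. So the final value of $\Gamma_S$ is at most $36qm_S^2/\epsilon$.

Since $\ln(1+t)\ge t-t^2$ for $|t|\le1/2$,

$$\sum_{J\text{ accepted}}d_J(S)\le\eta q^2m_S+\frac{\ln\Gamma_S}{\eta}\le\epsilon\beta_S+\frac{\ln(36qg^2/\epsilon)}{\eta}+\frac{2\ln\beta_S}{\eta}.$$

The last term is at most $2\sqrt{\beta_S}/\eta\le\epsilon\beta_S+1/(\epsilon\eta^2)$. ∎

### 3.5 Performance guarantee

**Proof of Theorem 2:** Let $T$ consist of the edges with $z_e=1$ and the bases chosen by Lemma 10 on all paths. The residual jobs are disjoint unions of blocks and cover all fractional edges. So $T$ is a base of $M_z$, and hence of $M_x$. By (7) and Lemma 10, $p(T)\ge(1-O(\epsilon))\,p\cdot x$.

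For a cut $S$,

$$|T\cap\delta(S)|=z(\delta(S))+\sum_{J\text{ residual}}d_J(S).$$

Jobs whose home path does not contain $S$ contribute at most $4L^2q$, by item 1 of Lemma 8. The contribution of the other jobs has two upper bounds. It is at most $2L^2\log n$ by item 2 of Lemma 8. It is also at most $z(\delta(S))+2\epsilon\beta_S+\epsilon^{-O(1)}$, by Lemma 10 and (2) applied to $z$. Together with (7), this gives

$$|T\cap\delta(S)|\le(1+O(\epsilon))\beta_S+\min\{\beta_S,\,2L^2\log n\}+\epsilon^{-O(1)}.$$

Since $L=\epsilon^{-O(1)}$, rescaling $\epsilon$ gives the stated bound.

It remains to check the running time. The number of rounds in Lemma 7 is bounded by the encoding length of $x$. So Steps 1–3 solve polynomially many linear programs, each with polynomial time separation. In each we take a vertex solution. The constraint matrices have entries in $\{0,\pm1\}$. The right-hand sides are integers or sums of current coordinates, multiplied by rationals of polynomial length. Hence the length of a common denominator grows only by an additive polynomial amount per program.

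In Step 4, each job has at most $2^q$ bases. This is a constant for fixed $\epsilon$, so they can be enumerated. ∎

## References

[BF81] J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Applied Mathematics*, 1981.

[BKKNP13] N. Bansal, R. Khandekar, J. Könemann, V. Nagarajan and B. Peis. On generalizations of network design problems with degree bounds. *Mathematical Programming*, 2013.

[BKN09] N. Bansal, R. Khandekar and V. Nagarajan. Additive guarantees for degree-bounded directed network design. *SIAM Journal on Computing*, 2009.

[BZ26] J. Blauth and R. Zenklusen. A framework for cost-preserving rounding with applications to laminar thin trees. arXiv:2611.18399, 2026.

[CVZ10] C. Chekuri, J. Vondrák and R. Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. *FOCS*, 2010.

[CVZ14] C. Chekuri, J. Vondrák and R. Zenklusen. Submodular function maximization via the multilinear relaxation and contention resolution schemes. *SIAM Journal on Computing*, 2014.

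[Fuj05] S. Fujishige. *Submodular Functions and Optimization*, second edition. Elsevier, 2005.

[KLS12] T. Király, L. C. Lau and M. Singh. Degree bounded matroids and submodular flows. *Combinatorica*, 2012.

[KO23] N. Klein and N. Olver. Thin trees for laminar families. *FOCS*, 2023.

[KPP14] J. Könemann, O. Parekh and D. Pritchard. Multicommodity flow in trees: packing via covering and iterated relaxation. *Algorithmica*, 2014.

[LS18] A. Linhares and C. Swamy. Approximating min-cost chain-constrained spanning trees: a reduction from weighted to unweighted problems. *Mathematical Programming*, 2018.

[LSV86] L. Lovász, J. Spencer and K. Vesztergombi. Discrepancy of set-systems and matrices. *European Journal of Combinatorics*, 1986.

[NZ19] M. Nägele and R. Zenklusen. A new dynamic programming approach for spanning trees with chain constraints and beyond. *SODA*, 2019. Full version: arXiv:2301.09340.

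[Ope26] OpenAI. A polynomial-time construction of strong thin trees. Preprint, 2026.

[OZ18] N. Olver and R. Zenklusen. Chain-constrained spanning trees. *Mathematical Programming*, 2018.

[Sch03] A. Schrijver. *Combinatorial Optimization*. Springer, 2003.

[SL07] M. Singh and L. C. Lau. Approximating minimum bounded degree spanning trees to within one of optimal. *STOC*, 2007.

## A Integrality gap for large bounds

The following example is in the spirit of the lower bounds in [OZ18, NZ19]. We include it only to show that the factor in Theorem 1 is tight.

**Proposition 1** *For every integer $b\ge2$, there is a chain instance with all bounds equal to $b$ such that (1) is feasible and every spanning tree has at least $2b-2$ edges in some constrained cut.*

**Proof:** Let $k=2b-2$. Take a path $v_0,\dots,v_{2^k}$, with $v_i$ at position $i$. For every dyadic interval $[s,t]\subseteq[0,2^k]$ of length at least 2, add a vertex $u_{st}$ at position $(s+t)/2$, adjacent to $v_s$ and $v_t$. For $0\le i<2^k$, let $S_i$ be the set of vertices at positions at most $i$.

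Give the path edges value 1 and the other edges value $1/2$. This point is in $Q$, and each $\delta(S_i)$ has weight $1+k/2=b$.

Every spanning tree contains an edge at each $u_{st}$, and this edge spans one half of $[s,t]$. Start from $[0,2^k]$ and repeatedly pass to a half spanned in this way. After $k$ steps we reach an interval $[i,i+1]$, and all $k$ edges lie in $\delta(S_i)$. ∎

## B Rounding without the matroid constraint

This is the rounding theorem of [KPP14] for paths in a tree. We include a proof of the form used in Lemma 7.

**Lemma 11** *Given $F\subseteq E$ and $u\in[0,1]^F$, one can find $v\in\{0,1\}^F$ with $p\cdot v\ge p\cdot u$ and $v(\delta(S))\le u(\delta(S))+3$ for all cuts $S$.*

**Proof:** Maximize $p\cdot v$ over $v\in[0,1]^F$ subject to $v(\delta(S))\le\lceil u(\delta(S))\rceil$ for all cuts $S$. Repeatedly take an optimal vertex, fix its integral coordinates, and drop all constraints with at most three fractional edges. A dropped constraint is eventually exceeded by at most 2.

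Suppose that a vertex has $N>0$ fractional edges and that no constraint can be dropped. Choose $N$ tight constraints that are linearly independent on the fractional edges. Contract all links of $\mathcal L$ other than those corresponding to these constraints, obtaining a tree with $N+1$ nodes.

Each leaf contains at least four ends of fractional edges. Each node of degree two contains at least two, because its two constraints are distinct and have integral sums over the fractional edges. A tree has at least as many leaves as nodes of degree three or more. So there are at least $2(N+1)$ ends in total, although $N$ edges have only $2N$ ends. This contradiction shows that the process ends with an integral vector. ∎
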